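\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\ep}{\epsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{krule}{Reduction Rule}

\begin{document}

\title{A Deterministic Polynomial Kernel for Max Lin-2 Parameterized Above Its Tight Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given linear equations over $\GF(2)$ with positive integral weights of total
weight $W$, can we satisfy equations of weight at least $W/2+k$? Gutin, Kim,
Szeider and Yeo (J. Comput. Syst. Sci. 77, 2011) found kernels of polynomial
size for three special cases of this problem. We give a deterministic kernel of
polynomial size for the problem without any restriction. This answers a question
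of Crowston et al. (FSTTCS 2011), whose kernel has polynomially many variables
but may have exponentially many equations.
\end{abstract}

\section{Introduction}

An instance of a parameterized problem is a pair $(I,k)$, in which the integer
$k$ is the \emph{parameter}. A \emph{kernelization} is a deterministic
polynomial-time algorithm that turns $(I,k)$ into an equivalent instance
$(I',k')$ of the same problem, the \emph{kernel}, with $|I'|$ and $k'$ bounded in
terms of $k$. The kernel is \emph{polynomial} if both bounds are polynomials. As
in \cite{CFG,GY}, we do not require $k'\le k$. Following \cite{GKSY}, a kernel is
\emph{faithful} if each of its solutions can be converted in polynomial time into
a solution of the original instance.

Take a system of $m$ weighted linear equations in $n$ variables over $\GF(2)$,
with total weight $W$. A random assignment satisfies weight $W/2$ on average, and
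for some systems no assignment does better. Mahajan, Raman and Sikdar \cite{MRS}
asked how hard it is to decide whether weight $W/2+k$ can be satisfied, where $k$
is the parameter. This problem is called \textsc{LinALB} in \cite{GKSY} and
\textsc{MaxLin2-AA} in later papers.

Gutin, Kim, Szeider and Yeo \cite{GKSY} used moment inequalities to obtain
kernels with $O(k^2)$ variables and equations in three cases: (1) some set of
variables meets every equation in an odd number of elements, (2) the equations
have bounded length, (3) the variables have boundedly many occurrences. In case
(2) the number of variables was later lowered to $O(k)$ \cite{KW,CFG}. For
arbitrary systems, Crowston et al.~\cite{CFG}, building on \cite{CGJKR}, proved
fixed-parameter tractability and gave a kernel with $O(k^2\log k)$ variables.
Their bound on the number of equations is exponential. The existence of a
polynomial kernel is posed as an open problem in \cite[Section 6]{CFG} and in the
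survey \cite{GY}.

In this paper we prove that \textsc{LinALB} admits a faithful polynomial kernel
(Theorem \ref{thm:main}). Thus none of the hypotheses (1)--(3) is needed for a
kernel of polynomial size. The algorithm uses no randomness and relies on no
unproved assumption.

One cannot get this result by bounding the size of reduced \textsc{no}-instances.
The system of all $2^n-1$ equations with right-hand side $1$ and weight $1$,
which is considered in \cite{GKSY}, is a \textsc{no}-instance for $k=1$. Instead,
we record a short string of information about the system, against which a
solution can be certified in time $k^{O(1)}$. The certificate describes the
averages of the objective function over smaller and smaller affine subspaces,
ending with single points. In a \textsc{no}-instance, the averages at one scale
determine those at the next scale up to an error $O(k)$. The error has integral
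Fourier coefficients, so only $O(k^2)$ of them are nonzero, and we show that this
forces the error to vanish. We return from the string to \textsc{LinALB} by
$\NP$-completeness, a device taken from \cite{BTY,AGKSY}.

In Section \ref{sec:tools}, we collect known tools. In Section \ref{sec:sparse},
we construct polynomially many small subspaces such that a function with few
Fourier coefficients on each of them is zero as soon as it is zero on a fixed set
$Y$. This is what lets us exclude errors for all assignments at once without
random sampling. In Section \ref{sec:lin}, we preprocess the system. In Section
\ref{sec:tables}, we show how averages at points of $Y$ certify a value at any
other point, and in Section \ref{sec:kernel} we construct the kernel. Section
\ref{sec:disc} contains comments and open questions.

\section{Probabilistic Tools}\label{sec:tools}

We write $\F=\GF(2)$. For a vector space $L$ over $\F$, let $L^*$ be its dual,
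and put $\chi_\xi(z)=(-1)^{\xi(z)}$ for $\xi\in L^*$. We identify $\F^n$ with its
dual by the dot product. A real function $f$ whose domain contains $L$ has the
\emph{Fourier coefficients} $\hat f_L(\xi)=\E_{z\in L}f(z)\chi_\xi(z)$, and
$f=\sum_\xi\hat f_L(\xi)\chi_\xi$ on $L$. The \emph{spectral norm} of a function
on $L$ is $\sum_\xi|\hat f_L(\xi)|$. Let $\Spec(f,L)$ be the set of all $\xi$ with
$\hat f_L(\xi)\ne0$, and let $N(f,L)=|\Spec(f,L)|$. For $L\subseteq L'$ we have
\begin{equation}\label{eq:fold}
\hat f_L(\xi)=\sum_{\zeta\in (L')^*:\ \zeta|_L=\xi}\hat f_{L'}(\zeta).
\end{equation}
So every element of $\Spec(f,L)$ has an extension in $\Spec(f,L')$, and
$N(f,L)\le N(f,L')$.

The first lemma is due to Guruswami, Umans and Vadhan \cite[Theorem 3.3]{GUV}.

\begin{lemma}\label{lem:guv}
Let $P$ be an irreducible polynomial of degree $\nu$ over $\GF(q)$, and let $b,c$
be positive integers. For $\tau\in\GF(q)$ and a polynomial $\varphi$ over
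$\GF(q)$ of degree less than $\nu$, put
$\Gamma_\tau(\varphi)=\big((\varphi^{b^i}\bmod P)(\tau)\big)_{0\le i<c}$. Then
every set $B$ of at most $b^c$ such polynomials satisfies
\[
\sum_\tau|\Gamma_\tau(B)|\ge\big(q-(\nu-1)(b-1)c\big)|B|.
\]
\end{lemma}

All our fields have characteristic $2$, so irreducible polynomials can be found
deterministically in polynomial time \cite{Shoup}. The second lemma is due to
Naor and Naor \cite{NN}.

\begin{lemma}\label{lem:bias}
Given $t$ and $0<\beta<1$, one can construct in time $(t/\beta)^{O(1)}$ a
multiset $U$ in $\F^t$ such that $|\E_{u\in U}\chi_u(a)|\le\beta$ for all nonzero
$a\in\F^t$.
\end{lemma}

The third is the sampling argument of Bruck and Smolensky \cite{BS}, made
deterministic by the method of Raghavan \cite{Rag}.

\begin{lemma}\label{lem:sketch}
Let $f:\F^d\to\mathbb{Q}$ be given by its list of values, and let its spectral
norm be at most a positive integer $\Lambda$. In time polynomial in $\Lambda$ and
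the size of the list, one can find $N=10^4(d+1)\Lambda^2$ functions $\varphi_i$
of the form $\pm\chi_\xi$ such that
$|f-\frac{\Lambda}{N}\sum_i\varphi_i|\le1/20$ everywhere.
\end{lemma}
\begin{proof}
Put $\lambda=1/(100\Lambda)$, $y_i=\varphi_i-f/\Lambda$ and
\[
\Phi_j=\sum_{v\in\F^d}\Big(\prod_{i\le j}(1+\lambda y_i(v))
+\prod_{i\le j}(1-\lambda y_i(v))\Big).
\]
Since $f/\Lambda$ is a convex combination of the $2^{d+1}$ functions
$\pm\chi_\xi$, one of these choices for $\varphi_j$ gives $\Phi_j\le\Phi_{j-1}$.
In the end every product is at most $\Phi_0=2^{d+1}$. As
$\ln(1+\lambda y)\ge\lambda y-4\lambda^2$ for $|y|\le2$, we get
$|\frac1N\sum_iy_i(v)|\le(d+1)/(N\lambda)+4\lambda=5\lambda$.
\end{proof}

We call $\Lambda$ together with the list of the $\varphi_i$ a \emph{sketch} of
$f$. We will also use \emph{greedy covering}: if each of $N$ requirements is met
by at least half of the elements of a finite set, then a greedy search finds at
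most $\log_2N+1$ elements that between them meet all the requirements.

\section{Locally Sparse Functions}\label{sec:sparse}

Let $\mathcal L$ be a family of subspaces. A real function $f$ on their union is
\emph{$s$-sparse on $\mathcal L$} if $N(f,L)\le s$ for every $L\in\mathcal L$.

\begin{theorem}\label{thm:rigid}
Given $n\ge1$, $s\ge2$ and $x\in\F^n$, one can list in time $(ns)^{O(1)}$ a
family $\mathcal L(x)$ of subspaces of $\F^n$, their union $C(x)$, and a set
$Y\subseteq C(x)$, with the following properties. The set $Y$ depends only on $n$
and $s$, the point $x$ lies in $C(x)$, and every function that is $s$-sparse on
$\mathcal L(x)$ and zero on $Y$ is zero on $C(x)$.
\end{theorem}

The proof needs two lemmas. Throughout this section,
$\ell=\lceil\log_2s\rceil+200$ and $\ep=\ell^{-3}$. The first lemma rests on
Cheraghchi's observation that the maps $\Gamma_\tau$ can be made linear, which
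Cheraghchi and Indyk \cite{CI} applied to sparse Fourier transforms.

\begin{lemma}\label{lem:restrict}
There is $q=\ell^{O(1)}$ such that for each space $V$ of dimension at most
$\ell^5$ one can compute in polynomial time $q$ subspaces $K_\tau(V)\subseteq V$
of dimension at most $3\ell$ with the following property. Suppose that
$L=L_0+\iota_1(V)+\dots+\iota_r(V)$, where the $\iota_i$ are linear maps, and
that $N(f,L)\le2^\ell$. Then for some $\tau$ the space
$L_\tau=L_0+\sum_i\iota_i(K_\tau(V))$ satisfies
$N(f,L_\tau)\ge(1-2r\ep)N(f,L)$.
\end{lemma}
\begin{proof}
In Lemma \ref{lem:guv}, let $b$ be the least power of $2$ with $b\ge\ell^9$, and
let $q=b^2$, $\nu=\ell^5$ and $c=\lceil\ell/\log_2b\rceil$. Then each
$\Gamma_\tau$ is $\F$-linear. Embed $V^*$ linearly in the polynomials of degree
less than $\nu$. We use the reduced echelon basis of $V$ for this, so that the
embedding depends on $V$ alone. Let $K_\tau(V)$ be the annihilator of
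$V^*\cap\ker\Gamma_\tau$. Its dimension is at most
$c\log_2q\le2\ell+2\log_2b\le3\ell$, and two functionals agree on it exactly when
they have the same image under $\Gamma_\tau$. We have $b^c\ge2^\ell$ and
$\nu bc/q\le\ep$. Hence any $i\le2^\ell$ distinct functionals have, on average
over $\tau$, at least $(1-\ep)i$ distinct restrictions to $K_\tau(V)$.

Let $\eta$ be a random element of $V^*$ that takes at most $2^\ell$ values
$\eta_1,\eta_2,\dots$, with probabilities $\pi_1\ge\pi_2\ge\cdots$. Let $\tau$ be
uniform and independent of $\eta$, and let $\delta_i$ be the probability that
$\eta_i$ agrees on $K_\tau(V)$ with an earlier value. We have shown that
$\delta_1+\dots+\delta_i\le\ep i$ for all $i$, so $\sum_i\pi_i\delta_i\le\ep$ by
partial summation. Thus $\eta$ can be recovered from $\tau$ and its restriction
to $K_\tau(V)$ with error probability at most $\ep$, by taking the first value
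that fits.

Apply this to $\eta=\zeta\circ\iota_i$ for $i=1,\dots,r$, where $\zeta$ is
uniform in $\Spec(f,L)$. It follows that $\zeta$ can be recovered from $\tau$ and
$\zeta|_{L_\tau}$ with error probability at most $r\ep$. So, for some $\tau$, the
elements of $\Spec(f,L)$ have at least $(1-r\ep)N(f,L)$ distinct restrictions to
$L_\tau$. At least $(1-2r\ep)N(f,L)$ of these come from exactly one element, and
they belong to $\Spec(f,L_\tau)$ by (\ref{eq:fold}).
\end{proof}

The second lemma joins sparse expansions on small subspaces into one sparse
expansion on a larger space.

\begin{lemma}\label{lem:glue}
Let $V$ have dimension $\nu\le\ell^5$, and let $\mathcal F$ be a family of
subspaces of $V$ of dimension at most $3\ell$. One can construct, in time
polynomial in $2^\ell$ and the input size, a family $\mathcal H$ of at most
$(|\mathcal F|+1)2^{O(\ell)}$ subspaces of $V$ of dimension at most
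$2\nu/\sqrt\ell+10\ell$ such that:
\begin{enumerate}
\item[(a)] each member of $\mathcal F$ is contained in a member of $\mathcal H$;
\item[(b)] if $s'\le2^\ell/3$, then every function that is $s'$-sparse on
$\mathcal H$ extends to a function on $V$ with at most $2s'$ nonzero Fourier
coefficients.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $A=\lceil\sqrt\ell\rceil$ and write $V=V_1\oplus\dots\oplus V_A$ with
$\dim V_a\le\lceil\nu/A\rceil$. For a subspace $L$, let $L_{>a}$ be its
projection to $V_{a+1}\oplus\dots\oplus V_A$. Thus $L_{>0}=L$, $L_{>A}=0$ and
$L_{>a-1}\subseteq V_a+L_{>a}$. Define
\[
Q_\emptyset=0,\qquad
Q_{\tau_1\dots\tau_a}=K_{\tau_a}(Q_{\tau_1\dots\tau_{a-1}}+V_a).
\]
The $q^A=2^{O(\ell)}$ spaces $Q_{\tau_1\dots\tau_A}$ are the \emph{anchors}. The
\emph{rungs} of $L$ are the spaces $Q_{\tau_1\dots\tau_{a-1}}+V_a+L_{>a}$ with
$1\le a\le A$. The rung with $a=1$ contains $L$. Let $\mathcal H$ consist of all
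rungs of the members of $\mathcal F$ and all rungs of the spaces $Q'+V_a+Q_{>a}$,
where $Q,Q'$ are anchors and $1\le a\le A$. This gives (a) and the bounds on size
and dimension.

Let $f$ be $2^\ell$-sparse on $\mathcal H$, and let $N^*=N^*(f)$ be the maximum
of $N(f,Q)$ over all anchors $Q$. Consider a rung
$P=Q_{\tau_1\dots\tau_{a-1}}+V_a+L_{>a}$ in $\mathcal H$. Lemma
\ref{lem:restrict}, with $r=1$ and $L_0=L_{>a}$, yields $\tau_a$ such that
\[
N(f,Q_{\tau_1\dots\tau_a}+L_{>a})\ge(1-2\ep)N(f,P).
\]
The space on the left lies in a rung with $a+1$ in place of $a$, or is an anchor
if $a=A$. Repeating this step, we obtain
\begin{equation}\label{eq:rung}
N(f,P)\le(1-2\ep)^{-A}N^*\le(1+4A\ep)N^*\qquad(P\in\mathcal H).
\end{equation}

Choose an anchor $Q'$ with $N(f,Q')=N^*$. For each $\xi\in\Spec(f,Q')$ and each
$a$, choose an extension of $\xi$ in $\Spec(f,Q'+V_a)$. Let $\bar\xi\in V^*$ be
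the functional that agrees on each $V_a$ with the extension chosen for $a$. Put
$f_1=\sum_\xi\hat f_{Q'}(\xi)\chi_{\bar\xi}$, a sum of $N^*$ terms. We claim that
\begin{equation}\label{eq:half}
N^*(f-f_1)\le N^*/2.
\end{equation}

Fix an anchor $Q$ and put $T_a=Q'+V_a+Q_{>a}$. Call $\xi\in\Spec(f,Q')$
\emph{good} if for every $a$ it has exactly one extension $\xi_a$ in
$\Spec(f,T_a)$. There is always at least one extension, so by (\ref{eq:rung}) all
but at most $4A^2\ep N^*$ of the $\xi$ are good.

Let $\xi$ be good. If $Q'\subseteq L\subseteq T_a$, then any extension of $\xi$
in $\Spec(f,L)$ extends further to $\Spec(f,T_a)$, and so equals $\xi_a|_L$.
Taking $L=Q'+V_a$ shows that $\xi_a=\bar\xi$ on $V_a$. For $a<A$, taking
$L=Q'+Q_{>a}\subseteq T_a\cap T_{a+1}$ shows that $\xi_a=\xi_{a+1}$ on $Q_{>a}$.
By downward induction on $a$ we get $\xi_a=\bar\xi$ on $V_a+Q_{>a}$. In
particular, $\xi_1=\bar\xi$ on $Q$. Also $\hat f_{T_1}(\xi_1)=\hat f_{Q'}(\xi)$
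by (\ref{eq:fold}).

Now expand $f$ on $T_1$, subtract $f_1$, and restrict to $Q\subseteq T_1$. The
two terms belonging to each good $\xi$ cancel. At most
$(4A\ep+8A^2\ep)N^*\le N^*/2$ terms remain, which proves (\ref{eq:half}).

To prove (b), start with an $s'$-sparse function and apply (\ref{eq:half})
repeatedly. The subtracted functions have at most $s'+s'/2+\dots\le2s'$ terms in
total. So each remainder is $3s'$-sparse on $\mathcal H$, and the argument
applies to it again. Eventually $N^*=0$, and then the remainder vanishes on all
members of $\mathcal H$ by (\ref{eq:rung}).
\end{proof}

We now prove Theorem \ref{thm:rigid}, first with subspaces of dimension
$O(\ell^4)$. These are too large to list, so we then replace each of them by
smaller ones, in the spirit of proof composition \cite{AS}.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
We may assume that $n=\ell^D$ with $D\ge1$. Otherwise, pad $x$ with zeros, carry
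out the construction, and project all subspaces and $Y$ back to $\F^n$; composing
a function with the projection preserves sparsity. Identify $\F^n$ with
$(\F^\ell)^{\otimes D}$.

We build a tree of depth $D$. A node at depth $i$ carries subspaces
$I\subseteq(\F^\ell)^{\otimes(D-i)}$ and $J\subseteq(\F^\ell)^{\otimes i}$ of
dimension at most $3\ell$. At the root, $I=\langle x\rangle$ and $J=\F$. For
$i<D$, cut each vector of $I$ into $\ell$ slices along the last tensor factor.
Let $I^+$ be the span of all the slices, and let $J^+=\F^\ell\otimes J$. Then
$I\otimes J\subseteq I^+\otimes J^+$, and both $I^+$ and $J^+$ have dimension at
most $3\ell^2$. The node has $q^2$ children, which carry the pairs
$(K_\tau(I^+),K_{\tau'}(J^+))$. The tree has $\ell^{O(D)}=n^{O(1)}$ nodes.

Let $Y$ be the union of the spaces $J$ at the leaves. It does not depend on $x$.
Call these spaces and $\langle x\rangle$ \emph{marked}. Let $\mathcal G_0$
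consist of the marked spaces and all spaces $I^+\otimes J^+$.

Suppose that $f$ is $2^\ell$-sparse on $\mathcal G_0$ and not identically zero on
some $I^+\otimes J^+$. This space is a sum of at most $3\ell^2$ linear images of
$I^+$, and $6\ell^2\ep<1$. By Lemma \ref{lem:restrict}, $f$ is not identically
zero on some $K_\tau(I^+)\otimes J^+$. Treating the second factor in the same
way, we find a child on whose space $I\otimes J$ the function is not identically
zero. Continuing, we reach a leaf, where $I\subseteq\F$ and so
$I\otimes J\subseteq Y$. Therefore a function that is $2^\ell$-sparse on
$\mathcal G_0$ and zero on $Y$ is zero on every member of $\mathcal G_0$.

For $i=0,\dots,5$ we obtain $\mathcal G_{i+1}$ from $\mathcal G_i$ as follows.
For $V\in\mathcal G_i$, let $\mathcal F_V$ consist of the marked spaces contained
in $V$ and of all $K_\tau(V\cap V')$ with $V'\in\mathcal G_i$. Replace $V$ by the
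family that Lemma \ref{lem:glue} gives for $V$ and $\mathcal F_V$. Each marked
space still lies in some member.

Let $f$ be $s'$-sparse on $\mathcal G_{i+1}$, where $s'\le32s$. For each
$V\in\mathcal G_i$, Lemma \ref{lem:glue} gives a function $f_V$ on $V$ with
$N(f_V,V)\le2s'$ that agrees with $f$ on the spaces replacing $V$. On $V\cap V'$
the difference $f_V-f_{V'}$ has at most $4s'\le2^\ell$ nonzero coefficients, and
it vanishes on every $K_\tau(V\cap V')$. By Lemma \ref{lem:restrict} it vanishes
on $V\cap V'$. So the $f_V$ together form an extension of $f$ that is
$2s'$-sparse on $\mathcal G_i$.

Put $\mathcal L(x)=\mathcal G_6$. A function that is $s$-sparse on this family
extends to one that is $64s$-sparse on $\mathcal G_0$, so it is zero if it is
zero on $Y$. The bound on the dimensions starts at $9\ell^4$ and changes six
times by $\nu\mapsto2\nu/\sqrt\ell+10\ell$. It stays below $\ell^5$ and ends at
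$O(\ell)$, so the members of $\mathcal G_6$ have $s^{O(1)}$ elements. Each of the
six steps keeps the number of subspaces and the running time polynomial in $ns$.
\end{proof}

\section{Max Lin-2}\label{sec:lin}

The problem to be kernelized is the following.

\begin{quote}
\textsc{LinALB}\nopagebreak

\emph{Instance:} Equations $\xi_j\cdot z=b_j$ $(1\le j\le m)$ in the unknown
$z\in\F^n$, with $\xi_j\ne0$ and positive integral weights $w_j$, and a positive
integer~$k$.

\emph{Parameter:} $k$.

\emph{Question:} Does some $z$ satisfy equations of weight at least $W/2+k$,
where $W=\sum_jw_j$?
\end{quote}

The satisfied weight is $(W+X(z))/2$, where $X=\sum_j(-1)^{b_j}w_j\chi_{\xi_j}$.
Put
\[
\kappa=2k-1,\qquad g=\kappa-X.
\]
Then $g$ has integral Fourier coefficients, and the solutions are exactly the
points where $g$ is negative.

We first run the polynomial-time algorithm of Crowston et
al.~\cite[Theorem 3 and its proof]{CFG}. It either solves the instance, finding a
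solution if there is one, or returns an equivalent instance with the same $k$,
with distinct $\xi_j$, and with $n=O(k^2\log k)$. A solution of that instance
becomes a solution of the original one when the deleted variables are set to
zero.

\begin{krule}\label{rule:weight}
If some $w_j\ge2k$, answer \textsc{yes}. Otherwise, if $m\le k$, return the
current instance as the kernel.
\end{krule}

The mean of $X$ over the points that satisfy equation $j$ is $w_j$, so in the
first case conditional expectations give a solution. In the second case the size
is already polynomial in $k$. From now on,
\[
w_j\le\kappa,\qquad k<m<2^n,\qquad n=O(k^2\log k).
\]

Next we find a subspace $H\subseteq\F^n$ on which $0,\xi_1,\dots,\xi_m$ have
distinct restrictions. A random vector separates a given pair of them with
probability $1/2$. By conditional expectations we can find a vector that
separates at least half of the pairs not yet separated. We repeat this until no
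pair is left, and let $H$ be the span of the vectors found. Its dimension $d$
satisfies $d\le n$ and $2^d\le(m+1)^2$. So we may spend time $2^{O(d)}$, and we
may output $d^{O(1)}$ bits.

Let $M=4\kappa$ and $s=256M^2$, and take $\mathcal L(x)$, $C(x)$ and $Y$ from
Theorem \ref{thm:rigid}. The sets
\[
Z=Y+H,\qquad Z'=\bigcup_{z\in Z}(C(z)+H)\supseteq Z
\]
are unions of cosets of $H$ and have $m^{O(1)}$ elements.

\begin{krule}\label{rule:search}
If $g$ is negative at some point of $Z'$, answer \textsc{yes}.
\end{krule}

We assume from now on that $g\ge0$ on $Z'$. Elsewhere the negative part of $g$
may be large, and so we pass to subsystems in which it is under control. Fix
subspaces $H_0\subset\dots\subset H_d=H$ with $\dim H_i=i$. For $v\in H_i^*$
define
\[
g_{i,v}(z)=\E_{y\in H_i}\,g(z+y)\chi_v(y),\qquad h_{i,v}=g_{i,0}+g_{i,v},
\]
and for $i<d$ put $p_i=4g_{i+1,0}$. The function $g_{i,v}$ is the sum of those
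terms of the Fourier expansion of $g$ whose frequency restricts to $v$ on $H_i$.
So all these functions have integral Fourier coefficients. By the choice of $H$,
the mean of each of them on any coset of $H$ is its constant term. This is $M$
for $p_i$, it is $2\kappa$ for $h_{i,0}$, and it is $\kappa$ for $h_{i,v}$ with
$v\ne0$. An \emph{index} is a pair $(i,v)$ with $0\le i<d$ and $v\in H_i^*$.
There are fewer than $2^d$ indices.

\begin{lemma}\label{lem:index}
(a) If $g\ge0$ on a coset of $H$, then $0\le h_{i,v}\le2g_{i,0}\le p_i$ on this
coset for every index $(i,v)$.

(b) If $g$ takes a negative value, then there is an index $(i,v)$ such that
$h_{i,v}$ takes a negative value and $|h_{i,v}|\le p_i$ on all of $\F^n$.
\end{lemma}
\begin{proof}
Part (a) holds because $0\le1+\chi_v\le2$ and $H_i$ is half of $H_{i+1}$.

For (b), let $i\le d$ be the largest integer for which some $h_{i,v}$ takes a
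negative value. It exists since $h_{0,0}=2g$. We have $g_{d,0}=\kappa$, and each
$g_{d,v}$ has at most one term, of absolute value at most $\kappa$. Hence $i<d$.

We claim that $|g_{i+1,v'}|\le g_{i+1,0}$ for all $v'\in H_{i+1}^*$. For $v'=0$
this says that $h_{i+1,0}\ge0$. For $v'\ne0$, take $y\in H_{i+1}$ with $v'(y)=1$.
The numbers $g_{i+1,0}(z)\pm g_{i+1,v'}(z)$ are the values of $h_{i+1,v'}$ at $z$
and $z+y$, so both are nonnegative. This proves the claim. Each $g_{i,v}$ is the
sum of $g_{i+1,v'}$ over the two extensions $v'$ of $v$, and therefore
$|h_{i,v}|\le4g_{i+1,0}$.
\end{proof}

By averaging, we can find $y_0\in H$ with
$\sum_{i<d}\sum_{y\in Y}p_i(y+y_0)\le d|Y|M$. Substituting $z+y_0$ for $z$ in the
system preserves everything established so far. Thus we may also assume that
\begin{equation}\label{eq:small}
0\le p_i(y)\le d|Y|M\qquad(i<d,\ y\in Y).
\end{equation}

\section{Tables of Averages}\label{sec:tables}

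Let $t=2d+10$ and $E=\GF(2^t)$. We identify $E$ with $\F^t$, denote the unit
vectors by $u_1,\dots,u_t$, and let $E_j$ be the span of the first $j$ of them.
Fix a linear surjection $\rho:E\to H$. A \emph{seed} is a pair
$\sigma=(\sigma_1,\sigma_2)\in E^2$. It defines an $\F$-linear map from $E$ to
$H$ by
\[
\sigma(a)=\rho(\sigma_1a+\sigma_2a^2).
\]
There are $m^{O(1)}$ seeds, so the kernelization can examine all of them.

For a uniformly random seed, the points $\sigma(a)$ with $a\ne0$ are uniform in
$H$ and pairwise independent, because the determinant $aa'(a+a')$ is nonzero for
distinct nonzero $a,a'$. A seed is \emph{onto} if $\sigma(E)=H$. For nonzero
$\xi\in H^*$ and fixed $\sigma_2$, the map $\sigma_1\mapsto\xi\circ\sigma$ is a
bijection from $E$ to $E^*$. So a random seed fails to be onto with probability
at most $2^{d-t}$.

Let $c_0=(ns)^{O(1)}$ be an integer with $|C(x)|\le c_0$ for all $x$, and put
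\[
\gamma=\frac1{8(d+2t+1)},\qquad R=\frac{4tc_0}{\gamma},\qquad
\beta=\frac1{4(R+1)}.
\]
Note that $2^{d-t}\le\gamma$. Take $U$ from Lemma \ref{lem:bias} for these $t$
and $\beta$, and let $U^+=U\cup\{0,u_1,\dots,u_t\}$. Both $R$ and $|U^+|$ are
polynomial in $k$.

A seed $\sigma$ is \emph{tame for $(i,x)$} if it is onto and, for every
$z\in C(x)$ and $1\le j\le t$, there is a set $B\subseteq E_j$ with
\begin{equation}\label{eq:tame}
|B|\le R+1,\qquad 2^{-j}\sum_{a\in E_j\setminus B}p_i(z+\sigma(a))\le2M.
\end{equation}

\begin{lemma}\label{lem:tame}
If $p_i\ge0$ on $C(x)+H$, then a random seed is tame for $(i,x)$ with probability
at least $1-2\gamma$.
\end{lemma}
\begin{proof}
Fix $z$ and $j$, and put $\theta=2^{j+1}M/R$. Let $B$ consist of $0$ and all
$a\in E_j$ with $p_i(z+\sigma(a))>\theta$. The mean and the variance of $|B|-1$
are at most $R/2$. The sum of $p_i(z+\sigma(a))$ over $E_j\setminus B$ has mean
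at most $2^jM$ and variance at most $2^j\theta M$. By Chebyshev's inequality,
each condition in (\ref{eq:tame}) fails with probability at most $2/R$. Summing
over $z$ and $j$ gives at most $\gamma$, and the seed fails to be onto with
probability at most $\gamma$.
\end{proof}

For a function $f$ on $\F^n$, a function $\psi$ whose domain contains $E_j$, and
$u\in E$, write
\[
f^\sigma_{j,u}(z)=\E_{a\in E_j}f(z+\sigma(a))\chi_u(a),\qquad
[\psi]_{j,u}=\E_{a\in E_j}\psi(a)\chi_u(a).
\]
Then $f^\sigma_{0,0}=f$, and each $f^\sigma_{j,u}$ is a sum of some of the terms
in the Fourier expansion of $f$. Splitting a spectrum along a chain of subspaces,
and estimating averages on a small-bias set, are ideas used by Kushilevitz and
Mansour \cite{KM}.

A \emph{table for $x$} consists of integers $F_{j,u}(z)$ for $0\le j\le t$,
$u\in U^+$ and $z\in C(x)$. For $j\ge1$ and $z\in C(x)$ it also specifies a set
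$B_{j,z}\subseteq E_j$ of size at most $R+1$ and a function
$\psi_{j,z}:E_j\to\mathbb Z$ that vanishes outside $B_{j,z}$. All integers have
absolute value at most $2^nM$, so a table has $k^{O(1)}$ bits. The table is
\emph{valid} if the following conditions hold for all $j,u,z$ in their ranges.
\begin{enumerate}
\item[(T1)] $F_{j,u}$ has integral Fourier coefficients on every
$L\in\mathcal L(x)$.
\item[(T2)] $|F_{t,u}(z)|\le M$.
\item[(T3)] For $j\ge1$, we have $F_{j,0}(z)-[\psi_{j,z}]_{j,0}\le2M$ and
\[
\big|\E_{u\in U}\big(F_{j,u}(z)-[\psi_{j,z}]_{j,u}\big)\chi_u(a)\big|
\le2\beta M\qquad(a\in B_{j,z}).
\]
\item[(T4)] For $j\ge1$, we have $|F_{j-1,u}(z)-[\psi_{j,z}]_{j-1,u}|\le4M$.
\end{enumerate}
Validity can be checked in time $k^{O(1)}$ without the equations. Given $f$ and
$\sigma$, the table is \emph{correct at $z$} if $F_{j,u}(z)=f^\sigma_{j,u}(z)$
for all $j$ and all $u\in U^+$.

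\begin{lemma}\label{lem:table}
Let $(i,v)$ be an index, and let $f$ be $h_{i,v}$ or $p_i$.

(a) If $|f|\le p_i$ on $C(x)+H$ and $\sigma$ is tame for $(i,x)$, then some valid
table for $x$ is correct on $C(x)$.

(b) If $0\le f\le p_i$ on $C(x)+H$ and $\sigma$ is onto, then every valid table
for $x$ that is correct on $Y$ is correct on $C(x)$. In particular,
$F_{0,0}(x)=f(x)$.
\end{lemma}
\begin{proof}
In both parts $\sigma$ is onto, so $|f^\sigma_{t,u}(z)|\le M$ for $z\in C(x)$.
Given a table, $j\ge1$ and $z\in C(x)$, put
\[
\Delta(a)=f(z+\sigma(a))-\psi_{j,z}(a),\qquad
\|\Delta\|=\E_{a\in E_j}|\Delta(a)|.
\]
The choice of $U$ gives, for $a\in E_j$,
\begin{equation}\label{eq:point}
\big|\E_{u\in U}[\Delta]_{j,u}\chi_u(a)-2^{-j}\Delta(a)\big|\le\beta\|\Delta\|.
\end{equation}
Since $E_{j-1}$ is half of $E_j$, we also have, for every $u$,
\begin{equation}\label{eq:next}
|[\Delta]_{j-1,u}|\le2\|\Delta\|.
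\end{equation}

(a) Take $F_{j,u}=f^\sigma_{j,u}$, take $B_{j,z}$ from (\ref{eq:tame}), and let
$\psi_{j,z}(a)=f(z+\sigma(a))$ on $B_{j,z}$. These integers have absolute value
at most $(m+1)M\le2^nM$. Condition (T1) follows from (\ref{eq:fold}), and (T2)
was noted above. We have $\|\Delta\|\le2M$ and $\Delta=0$ on $B_{j,z}$. So (T3)
and (T4) follow from (\ref{eq:point}) and (\ref{eq:next}).

(b) Let $e_{j,u}=F_{j,u}-f^\sigma_{j,u}$. Suppose that $|e_{j,u}|\le16M$ on
$C(x)$. By (T1), the Fourier coefficients of $e_{j,u}$ on each
$L\in\mathcal L(x)$ are integers. By Parseval's identity, at most $256M^2=s$ of
them are nonzero. Since $e_{j,u}$ vanishes on $Y$, Theorem \ref{thm:rigid} gives
$e_{j,u}=0$. So it suffices to prove the bound $16M$, which we do by downward
induction on $j$. For $j=t$ it follows from (T2).

Assume that $j\ge1$ and $e_{j,u}=0$ for all $u\in U^+$, and fix $z\in C(x)$. By
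(T3) and (\ref{eq:point}), we have $[\Delta]_{j,0}\le2M$ and
$2^{-j}|\Delta(a)|\le\beta(2M+\|\Delta\|)$ for $a\in B_{j,z}$. Outside $B_{j,z}$
we have $\Delta\ge0$, because $f\ge0$. Hence
\[
\|\Delta\|\le[\Delta]_{j,0}+2\sum_{a\in B_{j,z}}2^{-j}|\Delta(a)|
\le2M+\tfrac12(2M+\|\Delta\|),
\]
that is, $\|\Delta\|\le6M$. Now (T4) and (\ref{eq:next}) give
$|e_{j-1,u}(z)|\le4M+12M$.
\end{proof}

\section{The Kernel}\label{sec:kernel}

To use Lemma \ref{lem:table} at an unknown solution $x$, we must be able to check
correctness on $Y$ for a seed that depends on $x$. There are too many seeds to
store the correct entries for each. We therefore proceed in two stages. A few
stored seeds will certify all values on the set $Z$, and those values will
certify the entries on $Y$ for most seeds.

There are also too many indices to treat separately, and here we use sketches.
For $z\in Z$ we have $h_{i,v}(z)=\E_{y\in H_i}g(z+y)(1+\chi_v(y))$, where all
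values of $g$ involved are nonnegative. By Lemma \ref{lem:index}(a),
\begin{equation}\label{eq:norm}
\text{the function $v\mapsto h_{i,v}(z)$ on $H_i^*$ has spectral norm at most
$p_i(z)$.}
\end{equation}

We will compute, in time $m^{O(1)}$, a string of length $k^{O(1)}$ called the
\emph{summary}. It begins with $n$ and $k$ in unary, bases of the $H_i$, and
descriptions of $E$ and $\rho$. Every \emph{certificate} below has length
$k^{O(1)}$ and is checked in time $k^{O(1)}$ from the summary alone.

\begin{lemma}\label{lem:values}
The summary can be chosen so that, for every index $(i,v)$ and every $z\in Z$,
the true values of $h_{i,v}(z)$ and $p_i(z)$ have certificates and no false value
has one.
\end{lemma}
\begin{proof}
Put $\Lambda=4d(t+1)|Y|(d|Y|+1)M$. Call a seed \emph{light} if it is onto and
$(p_i)^\sigma_{j,0}(y)\le\Lambda$ for all $i<d$, $0\le j\le t$ and $y\in Y$. By
(\ref{eq:small}), each of these nonnegative quantities has expectation at most
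$p_i(y)+M\le(d|Y|+1)M$. By Markov's inequality, the probability that one of them
exceeds $\Lambda$ is at most $1/4$. With Lemma \ref{lem:tame} this shows that,
for each $i<d$ and $z\in Z$, at least half of the seeds are light and tame for
$(i,z)$. Both properties can be tested in time $m^{O(1)}$; for (\ref{eq:tame}) we
discard the $R+1$ largest terms. Greedy covering gives a set $\Sigma_1$ of at
most $\log_2(d|Z|)+1=k^{O(1)}$ light seeds that contains a tame seed for every
such $(i,z)$.

Add $\Sigma_1$ to the summary. For all $\sigma\in\Sigma_1$, $i<d$, $0\le j\le t$,
$u\in U^+$ and $y\in Y$, add the integer $(p_i)^\sigma_{j,u}(y)$ and a sketch of
the function $v\mapsto(h_{i,v})^\sigma_{j,u}(y)$. By (\ref{eq:norm}) this
function has spectral norm at most $(p_i)^\sigma_{j,0}(y)\le\Lambda$, so Lemma
\ref{lem:sketch} applies. Its values are integers, and rounding recovers them
exactly from the sketch.

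Let $f$ be $h_{i,v}$ or $p_i$. A certificate for a value of $f(z)$ consists of a
seed in $\Sigma_1$ and a valid table for $z$ that is correct on $Y$ and has this
value as $F_{0,0}(z)$. Correctness on $Y$ can be read from the summary. Since
$C(z)+H\subseteq Z'$, we have $0\le f\le p_i$ on $C(z)+H$ by Lemma
\ref{lem:index}(a). The two parts of Lemma \ref{lem:table} complete the proof.
\end{proof}

For the second stage, put $R'=801(t+1)|Y||U^+|M/\gamma$. Fix an index $(i,v)$ and
write $h=h_{i,v}$. A point $z\in Z$ is \emph{$j$-heavy} if $p_i(z)>2^j/R'$. Let
$h^{(j)}$ be the function on $Z$ that is zero at the $j$-heavy points and equals
$h$ elsewhere. For $y\in Y$, let $\mu_j(y)$ be the mean of $h^{(j)}$ on $y+H$.

Heaviness does not depend on $v$. So by (\ref{eq:norm}), $\mu_j(y)$ has spectral
norm at most $M$ as a function of $v$. We add a sketch of this function to the
summary for all $i$, $j$ and $y$. For each index, the summary now provides
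numbers $\tilde\mu_j(y)$ with $|\tilde\mu_j(y)-\mu_j(y)|\le1/20$.

A seed $\sigma$ is \emph{accurate for $(i,v)$} if it is onto and the following
holds for all $y\in Y$ and $0\le j\le t$: the point $y+\sigma(a)$ is $j$-heavy
for at most $(R')^2$ nonzero $a\in E_j$, and
\begin{equation}\label{eq:accurate}
\big|\E_{a\in E_j}\big(h^{(j)}(y+\sigma(a))-\mu_j(y)\big)\chi_u(a)\big|
\le\tfrac1{20}\qquad(u\in U^+).
\end{equation}

\begin{lemma}\label{lem:accurate}
For each index, a random seed is accurate with probability at least $1-2\gamma$.
\end{lemma}
\begin{proof}
Fix $y$ and $j$, and let $\theta=2^j/R'$. The expected number of nonzero
$a\in E_j$ that give a heavy point is at most $2^jM/\theta=MR'$. So this number
exceeds $(R')^2$ with probability at most $M/R'$.

We have $0\le h^{(j)}\le\min(\theta,p_i)$ on $Z$. In (\ref{eq:accurate}), the
term with $a=0$ is a constant of absolute value at most $\theta$. The other terms
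are pairwise independent, with mean zero and variance at most $\theta M$. So the
average has second moment at most $4^{-j}(\theta^2+2^j\theta M)\le2M/R'$, and
(\ref{eq:accurate}) fails for a given $u$ with probability at most $800M/R'$. All
these probabilities add up to at most $\gamma$. Finally, the seed fails to be
onto with probability at most $\gamma$.
\end{proof}

A certificate can now list the heavy points, and we have to ensure that it leaves
out nothing significant. We do this by comparing with a known total, an idea that
goes back to Feigenbaum and Fortnow \cite{FF}.

Given an index and a seed $\sigma$, a \emph{supplement} to a table consists of
sets $A_{j,y}\subseteq E_j$ of size at most $(R')^2+1$, for $0\le j\le t$ and
$y\in Y$. For each $a\in A_{j,y}$ it contains the values of $p_i$ and $h$ at
$y+\sigma(a)$, with certificates from Lemma \ref{lem:values}, and this point must
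be $j$-heavy. We also require the following for all $y\in Y$.
\begin{enumerate}
\item[(T5)] $F_{t,0}(y)$ is the constant term of $h$, and
$F_{j-1,0}(y)=F_{j,0}(y)+F_{j,u_j}(y)$ for $1\le j\le t$.
\item[(T6)] For $0\le j\le t$ and $u\in U^+$,
\[
\Big|F_{j,u}(y)-\tilde\mu_j(y)\,\E_{a\in E_j}\chi_u(a)
-2^{-j}\sum_{a\in A_{j,y}}h(y+\sigma(a))\chi_u(a)\Big|\le\tfrac1{10}.
\]
\end{enumerate}
Here $\E_{a\in E_j}\chi_u(a)$ is $1$ if the first $j$ coordinates of $u$ vanish,
and $0$ otherwise. So a supplement can be checked in time $k^{O(1)}$.

\begin{lemma}\label{lem:supp}
Let $\sigma$ be accurate for $(i,v)$. A table is correct on $Y$ for $h_{i,v}$ and
$\sigma$ if and only if it has a supplement.
\end{lemma}
\begin{proof}
The true averages $h^\sigma_{j,u}(y)$ satisfy the identities in (T5), since
$\sigma$ is onto and $1+\chi_{u_j}$ is twice the indicator of $E_{j-1}$ on $E_j$.
If the table is correct on $Y$, let $A_{j,y}$ consist of all $a\in E_j$ for which
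$y+\sigma(a)$ is $j$-heavy. Then (T6) follows from (\ref{eq:accurate}) and the
bound on $|\tilde\mu_j(y)-\mu_j(y)|$.

Conversely, take a supplement and fix $y\in Y$. For $a\in E_j$, let
$\omega_j(a)=h(y+\sigma(a))$ if this point is $j$-heavy and $a\notin A_{j,y}$,
and let $\omega_j(a)=0$ otherwise. Then $\omega_j\ge0$. The same two estimates
and (T6) give
\[
\big|h^\sigma_{j,u}(y)-F_{j,u}(y)-[\omega_j]_{j,u}\big|\le\tfrac15
\qquad(u\in U^+).
\]
Suppose that $F_{j,0}(y)=h^\sigma_{j,0}(y)$. Then $[\omega_j]_{j,0}\le1/5$, and
so $|[\omega_j]_{j,u}|\le1/5$ for all $u$. Hence the integers $F_{j,u}(y)$ and
$h^\sigma_{j,u}(y)$ differ by at most $2/5$, and are equal, for all $u\in U^+$.
If $j\ge1$, then (T5) shows that $F_{j-1,0}(y)=h^\sigma_{j-1,0}(y)$. Our
supposition holds for $j=t$ by (T5), and the lemma follows by downward induction.
\end{proof}

We are ready for the main result. Its proof uses translates of a small set of
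seeds, as in Lautemann's argument \cite{Lau}.

\begin{theorem}\label{thm:main}
\textsc{LinALB} admits a faithful kernel of size $k^{O(1)}$, computable in
deterministic polynomial time.
\end{theorem}
\begin{proof}
Apply the preprocessing of Section \ref{sec:lin}, and assume that it has not
already produced an answer or a kernel. We add seeds as elements of $E^2$. By
Lemma \ref{lem:accurate}, for each index and each seed $\sigma'$, at least half
of the seeds $\sigma''$ make $\sigma'+\sigma''$ accurate. There are fewer than
$2^{d+2t}$ such requirements, and accuracy can be tested in time $m^{O(1)}$.
Greedy covering gives a set $\Sigma_2$ of at most $d+2t+1$ seeds such that, for
each index, every translate $\sigma'+\Sigma_2$ contains an accurate seed. Adding
$\Sigma_2$ completes the summary.

A \emph{witness} consists of an index $(i,v)$, a point $x\in\F^n$, a seed
$\sigma'$ and, for every $\sigma\in\sigma'+\Sigma_2$, a valid table for $x$ with
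$F_{0,0}(x)<0$ together with a supplement for $(i,v)$ and $\sigma$. We claim that
a witness exists if and only if the answer is \textsc{yes}.

Suppose that the answer is \textsc{yes}. Lemma \ref{lem:index}(b) gives an index
$(i,v)$ and a point $x$ such that $h_{i,v}(x)<0$ and $|h_{i,v}|\le p_i$
everywhere. For a random $\sigma'$, each member of $\sigma'+\Sigma_2$ is a
uniformly random seed. By Lemmas \ref{lem:tame} and \ref{lem:accurate}, all
members are tame for $(i,x)$ and accurate for $(i,v)$ with probability at least
$1-4\gamma|\Sigma_2|\ge1/2$. For such a $\sigma'$, Lemmas \ref{lem:table}(a) and
\ref{lem:supp} supply the tables and their supplements.

Conversely, take a witness. Some $\sigma\in\sigma'+\Sigma_2$ is accurate, and its
table is correct on $Y$ by Lemma \ref{lem:supp}. If $g$ were nonnegative on
$C(x)+H$, then Lemmas \ref{lem:index}(a) and \ref{lem:table}(b) would give
$F_{0,0}(x)=h_{i,v}(x)\ge0$, a contradiction. So $C(x)+H$ contains a solution.
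This proves the claim.

A witness has length $k^{O(1)}$ and can be checked in time $k^{O(1)}$ from the
summary. Thus the summaries that have a witness form a language in $\NP$. The
Cook--Levin theorem and the standard reductions to \textsc{MaxCut} \cite{GJS}
turn our summary into a graph with $m'=k^{O(1)}$ edges and an integer $c\le m'$.
The graph has a cut with at least $c$ edges exactly when there is a witness, and
any such cut yields a witness in polynomial time. If $c\le m'/2$, we find such a
cut greedily and answer \textsc{yes}. Otherwise we output the equation
$z_a+z_b=1$ with weight $2$ for each edge $ab$, and the parameter $k'=2c-m'$.
This is an equivalent instance of \textsc{LinALB} whose size and parameter are
$k^{O(1)}$. Whenever we have answered the question directly, we output a fixed
instance with that answer. Every step is deterministic, since probabilities
served only to count seeds in sets that we search exhaustively or to show that a
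witness exists.

It remains to check faithfulness. A solution of the kernel gives a cut, and hence
a witness with a point $x$. We then find a solution of the original instance by
searching the $m^{O(1)}$ points of $C(x)+H$ and undoing the preprocessing.
\end{proof}

\section{Discussions}\label{sec:disc}

We have shown that \textsc{LinALB} has a deterministic polynomial kernel for
equations of any length, with any weights and any pattern of occurrences. The
degree of our polynomial is large, and we have not tried to lower it. In the
three cases treated in \cite{GKSY}, the kernels given there remain much smaller.
It is open whether $O(k^2)$ equations suffice in general.

Our kernel is not a subsystem of the input, and its parameter is polynomial in
$k$ but may exceed $k$. We do not know whether there is a polynomial kernel with
$k'\le k$, which is the convention of \cite{GKSY}. A structural description of
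the \textsc{no}-instances, as asked for in \cite{CFG}, might settle both
questions.

Theorem \ref{thm:rigid} makes no reference to linear equations. It may be useful
for other problems whose objective function has integral Fourier coefficients and
can be certified up to a polynomial additive error.

\end{document}
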